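\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{A Law of Inertia for Non-Euclidean Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Euclidean multidimensional scaling fits a dissimilarity matrix by points in a space with a symmetric bilinear form. We ask whether the best fit can need more positive, or more negative, dimensions than the input Gram matrix has eigenvalues of that sign. It cannot: for every input and every target signature, each second-order critical point of STRESS has signature at most that of the input. In particular, negative dimensions never help to compress Euclidean data. We deduce a sharp bound on the STRESS that an indefinite form can save, and we extend the one-extra-dimension theorem of Yan and Zhao from exact Euclidean data to arbitrary dissimilarities. We then determine all weightings of STRESS whose minimizers obey this law. They are exactly the inverse-square weights $m_im_j/\|z_i-z_j\|^2$. For all such weights, however uneven, two extra dimensions remove every spurious local minimum.
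\end{abstract}

\section{Introduction}

When dissimilarities are not Euclidean, one can still represent them by vectors if the inner product is replaced by an indefinite bilinear form. This brings a choice that Euclidean dimension reduction does not have. A budget of $k$ coordinates must be split into $p$ that add to the dissimilarity and $q$ that subtract from it. In this paper we study what the input says about the best split.

\textbf{Background on Neuc-MDS.} Let $D$ be a symmetric $n\times n$ matrix with zero diagonal. Its Gram matrix is $B=-\frac12CDC$, where $C=I-\frac1n\one\one^T$. The matrix $D$ is a \emph{Euclidean distance matrix} (EDM) exactly when $B\succeq0$. Deng, Gao, Lu, Luo, Sun and Xin~\cite{neuc} posed the problem of finding $k$-dimensional vectors and a bilinear form whose dissimilarity matrix $\hat D$ minimizes the STRESS $\|\hat D-D\|_F^2$. Their algorithm, Neuc-MDS, keeps $k$ eigenvalues of $B$. By construction its output has no more positive or negative dimensions than $B$ has, and on an EDM it is classical MDS.

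Neuc-MDS minimizes a lower bound on STRESS, and it is not clear that the true optimum behaves in the same way. If $\hat B$ is the Gram matrix of $\hat D$ and $\Delta=B-\hat B$, then
\[
\|\hat D-D\|_F^2=4\|\Delta\|_F^2+2(\tr\Delta)^2+2n\sum_i\Delta_{ii}^2 .
\]
The last term is large and depends on the basis, so an optimal $\hat B$ need not share eigenvectors with $B$. A negative coordinate might be worth having just to repair the diagonal. This leads to our question.

\begin{quote}
\emph{Can an optimal embedding use more dimensions of either sign than the input has? In particular, can an indefinite form compress Euclidean data better than the inner product?}
\end{quote}

\textbf{Our Contributions.} We answer the question for STRESS, and decide the first part of it for every positive weighting of STRESS.

\begin{itemize}[leftmargin=*]
\item We prove a \emph{law of inertia}: at every second-order critical point of STRESS, $\hat B$ has at most as many eigenvalues of each sign as $B$ (Theorem~\ref{thm:law}). On Euclidean data every critical point is Euclidean.

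\item We show that in any dimension an indefinite form saves at most the squared distance from $D$ to the cone of EDMs, and that this is sharp (Theorem~\ref{thm:save}).

\item We show that Euclidean STRESS has no spurious local minima, for \emph{any} input, once the dimension exceeds the number of positive eigenvalues of $B$. A corresponding statement holds for indefinite forms (Theorem~\ref{thm:landscape}). The best earlier result~\cite{yz} is the case in which both the input and the target space are Euclidean.

\item We prove that the minimizers of a weighted STRESS obey the law if and only if the weights are inverse-square (Theorem~\ref{thm:char}). For these weights two extra dimensions remove all spurious local minima (Theorem~\ref{thm:wlocal}). For some other weights, one negative dimension improves the fit to Euclidean data by an arbitrarily large factor (Proposition~\ref{prop:gap}).
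\end{itemize}

\section{Related Work}

\textbf{MDS with Indefinite Forms.} Exact representations by indefinite forms are classical~\cite{goldfarb,gower}. The failure of classical MDS on non-Euclidean inputs was analyzed in~\cite{tsang,sonthalia}, which motivated~\cite{neuc}. Later work studies the dimension needed for entrywise guarantees~\cite{jl,muravya}. We know of no earlier study of the signature of a STRESS-optimal indefinite embedding.

\textbf{Rank of a Nearest Matrix.} The closest antecedent of our law for global minimizers is due to Higham~\cite{higham}. He showed that if a symmetric matrix has diagonal entries at least $1$ and $t$ nonpositive eigenvalues, then its nearest correlation matrix has at least $t$ zero eigenvalues. That result concerns a convex problem with uniform or product weights. For the stress of unsquared distances, the analogous rank bound is what de Leeuw calls Gower's conjecture~\cite{deleeuw}. We make no claim about that objective.

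\textbf{Landscape of the Squared Stress.} For a Euclidean target space, STRESS is the s-stress of~\cite{takane}. Even on exact data from $\R^\ell$ it can have spurious local minima in $\R^\ell$~\cite{song,cmrb}. Criscitiello, McRae, Rebjock and Boumal~\cite{cmrb} conjectured that there are none in $\R^{\ell+1}$. Criscitiello~\cite{doubling} proved this for dimension $2(\ell+1)$, and Yan and Zhao~\cite{yz} then proved the conjecture. Their theorem assumes exact Euclidean data and equal weights, and they list noisy data and unequal weights as outside its scope.

\textbf{Techniques.} Stress matrices come from rigidity theory~\cite{connelly}. For equal weights and Euclidean data, identity~\eqref{eq:gram} below appears in~\cite{cmrb,yz}, and Lemma~\ref{lem:euclid} is Lemma~4.2 of~\cite{yz}. Our Lemma~\ref{lem:product} uses two devices found in~\cite{yz}: passing to a row where the stress matrix has its largest diagonal entry, and settling the equality case with off-diagonal Hessian blocks. Their proof also uses positivity of $B$ and of the stress matrix. Neither is available here, and we use different test vectors. Lemma~\ref{lem:rotate} sums a second variation over the coordinate functions of a sphere, an old device in geometric analysis~\cite{hersch,ls}.

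\section{Signatures of Embeddings with Bilinear Forms}

Throughout, $n\ge2$ and $D$ is any real symmetric matrix with zero diagonal. Negative entries are allowed. We write $n_+(A)$ and $n_-(A)$ for the numbers of positive and negative eigenvalues of a symmetric matrix $A$.

Let $\R^{p,q}$ be $\R^{p+q}$ with the form $\ip ab=a^TJb$, where $J$ is diagonal with $p$ entries $+1$ and $q$ entries $-1$. Put $Q(a)=\ip aa$. A \emph{configuration} $X$ is a list of points $x_1,\dots,x_n\in\R^{p,q}$, stored as the rows of a matrix. As in the algorithm and error analysis of~\cite{neuc}, its dissimilarities are $\hat D_{ij}=Q(x_i-x_j)$. Its Gram matrix $\hat B=-\frac12C\hat DC$ satisfies
\begin{equation}\label{eq:bhat}
v^T\hat Bv=Q(X^Tv)\qquad\text{for all }v\perp\one .
\end{equation}
By~\eqref{eq:bhat} and eigendecomposition, the matrices $\hat D$ that arise in $\R^{p,q}$ are exactly those with $n_+(\hat B)\le p$ and $n_-(\hat B)\le q$. They form a closed set $\cD_{p,q}$. An index $\infty$ means that there is no bound, so $\cD_{\infty,0}$ is the convex cone of EDMs.

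\begin{definition}[Optimal STRESS]
For a given $D$, let
\[
\OPT_{p,q}=\min_{\hat D\in\cD_{p,q}}\|\hat D-D\|_F^2,\qquad \OPT_k=\min_{p+q=k}\OPT_{p,q}.
\]
\end{definition}

Every symmetric bilinear form can be diagonalized, so $\OPT_k$ is the optimum of the problem in~\cite{neuc}. The Euclidean optimum in dimension $k$ is $\OPT_{k,0}$.

A configuration is \emph{critical} if the gradient of STRESS with respect to $X$ vanishes. It is \emph{second-order critical} if in addition the Hessian is positive semidefinite. Every local minimizer is second-order critical.

\section{Theoretical Results on the Signature}\label{sec:main}

We first state the law of inertia, then a stable form of it, and last its consequence for local search. The proofs are in Appendices~\ref{app:global} and~\ref{app:local}.

\subsection{The Law of Inertia}

\begin{theorem}\label{thm:law}
For every $D$ and all $p,q$, every second-order critical configuration in $\R^{p,q}$ satisfies
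\begin{equation}\label{eq:law}
n_+(\hat B)\le n_+(B)\qquad\text{and}\qquad n_-(\hat B)\le n_-(B).
\end{equation}
If $D$ is an EDM, then $\hat D$ is an EDM at every critical configuration.
\end{theorem}

On Euclidean data we therefore have $\OPT_k=\OPT_{k,0}=\OPT_{k,\infty}$. Negative dimensions are useless even when they are free. In general, the search for the best signature can be confined to the signatures that eigenvalue selection is able to produce.

The proof looks at the point whose dissimilarities are most underestimated in total. Since moving this point does not help, the other points must be well spread around it along every positive principal axis. Since no other point is more underestimated, this spread outweighs the residual, and each positive axis of $\hat B$ yields a positive direction of $B$.

\subsection{How Much an Indefinite Form Can Save}

Noise typically gives $B$ many eigenvalues of both signs, and then counting them says little. The next theorem is the form of the law that survives noise.

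\begin{theorem}\label{thm:save}
For every $D$ and every $k$,
\begin{equation}\label{eq:pyth}
\OPT_{k,0}\le\OPT_{k,\infty}+\OPT_{\infty,0}.
\end{equation}
Hence $0\le\OPT_{k,0}-\OPT_k\le\OPT_{\infty,0}$, with equality on the right at $k=n-1$. If $\OPT_{k-1,0}-\OPT_{k,0}>\OPT_{\infty,0}$, then every optimal $k$-dimensional embedding is Euclidean.
\end{theorem}

The number $\OPT_{\infty,0}$ is the value of a convex program. By the theorem it equals the largest advantage, over all dimensions, that bilinear forms have over the inner product on the given data.

\subsection{Absence of Spurious Local Minima}

If $p>n_+(B)$, the law forces one positive dimension to be unused. An unused dimension lets us certify global optimality.

\begin{theorem}\label{thm:landscape}
Let $X$ be second-order critical in $\R^{p,q}$, where $p\ge n_+(B)+1$.
\begin{enumerate}
\item If $q=0$, then $\hat D$ is the unique nearest EDM to $D$. Thus $X$ is a global minimizer among Euclidean configurations of all dimensions.
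\item If $q\ge n_-(B)+1$, or if $D$ is an EDM, then $\hat D=D$.
\end{enumerate}
\end{theorem}

The theorem of~\cite{yz} is the case where $q=0$ and $D$ is an EDM. The extra positive dimension cannot be dropped, by the examples in~\cite{song,cmrb}.

\section{Beyond Uniform Weights}\label{sec:weights}

In practice the pairs are often weighted, for instance to favor short distances as in Sammon's mapping~\cite{sammon}. Given weights $w_{ij}=w_{ji}>0$ for $i\ne j$, the weighted STRESS is
\[
\|\hat D-D\|_w^2=\sum_{i\ne j}w_{ij}(\hat D_{ij}-D_{ij})^2 .
\]
From here on, $\OPT$, ``nearest'' and ``critical'' refer to this norm. The law can now fail badly.

\begin{proposition}\label{prop:gap}
There is an EDM on seven points such that, for every $\eta>0$, some positive weights give $\OPT_{1,1}<\eta\,\OPT_{2,0}$.
\end{proposition}

It is therefore natural to ask which weights preserve the law. Let $K$ be the matrix of reciprocal weights, with $K_{ij}=1/w_{ij}$ for $i\ne j$ and $K_{ii}=0$.

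\begin{definition}[Inverse-Square Weights]
The weights are \emph{inverse-square} if there are masses $m_i>0$ and distinct points $z_i$, in a Euclidean space of any dimension, such that
\[
w_{ij}=\frac{m_im_j}{\|z_i-z_j\|^2}\qquad(i\ne j).
\]
\end{definition}

The points $z_i$ need not be related to the data. The vertices of a regular simplex give the \emph{product weights} $w_{ij}=m_im_j$, which include the uniform weights.

\begin{theorem}\label{thm:char}
For any $n$ and any positive weights, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The weights are inverse-square.
\item $K$ has exactly one positive eigenvalue.
\item For every $D$ and all $p,q$, every global minimizer in $\R^{p,q}$ satisfies~\eqref{eq:law}.
\item For every $D$ and every $k$, inequality~\eqref{eq:pyth} holds.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (b) is classical matrix theory; see~\cite[Chapter~4]{bapat}. The new content is their equivalence with (c) and (d). The local results also extend to these weights, at the cost of at most one more dimension.

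\begin{theorem}\label{thm:wlocal}
Theorems~\ref{thm:law} and~\ref{thm:landscape} hold unchanged for product weights. For arbitrary inverse-square weights:
\begin{enumerate}
\item If $D$ is an EDM, then $\hat D$ is an EDM at every critical configuration.
\item At a second-order critical configuration in $\R^{p,q}$, we have $n_+(\hat B)\le n_+(B)$ provided $p\ne n_+(B)+1$, and $n_-(\hat B)\le n_-(B)$ provided $q\ne n_-(B)+1$.
\item Theorem~\ref{thm:landscape} holds with $n_\pm(B)+2$ in place of $n_\pm(B)+1$.
\end{enumerate}
\end{theorem}

The proof of the second item needs a new family of perturbations. After changing the masses, we may place the $z_i$ on a sphere. We then rotate each point of the configuration at a speed given by one coordinate of $z_i$. Summing the second variations over all coordinates produces the factor $\|z_i-z_j\|^2$, which cancels the denominator of the weight.

\begin{remark}
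Let $D$ be the EDM of distinct points in $\R^\ell$, and let $0<\alpha\le1$. Schoenberg~\cite{schoenberg} proved that $(D_{ij}^\alpha)$ is again an EDM, so the weights $D_{ij}^{-\alpha}$ are inverse-square. Negative dimensions therefore never reduce
\[
\sum_{i\ne j}(\hat D_{ij}-D_{ij})^2/D_{ij}^\alpha ,
\]
and every second-order critical point of this objective in $\R^{\ell+2}$ is an exact fit. No bound on the ratio between the largest and smallest distance is needed.
\end{remark}

\section{Discussion and Conclusion}

Eigenvalue selection never creates a sign that is absent from the input. We have shown that the true optimum shares this property, as does every local optimum. For weighted optima, the property characterizes the inverse-square weights.

Two questions remain. First, we do not know whether one extra dimension suffices for all inverse-square weights. We proved it for product weights and needed two in general. Second, Theorem~\ref{thm:char} concerns all inputs. The weaker property that negative dimensions never help on \emph{Euclidean} inputs may hold for more weights. We have not decided it for the weights $D_{ij}^{-\alpha}$ with $\alpha>1$, which include the relative error $\alpha=2$.

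\appendix

\section{Optimality Conditions and Test Vectors}\label{app:setup}

We work with positive weights throughout. We write $\odot$ for the Hadamard product, $e_i$ for the standard basis vectors, and $(\cdot,\cdot)_w$ for the inner product belonging to $\|\cdot\|_w$. We abbreviate $x_{ij}=x_i-x_j$ and $h_{ij}=h_i-h_j$. The \emph{stress matrix} $L$ of a configuration is defined by
\[
L_{ij}=\tfrac12w_{ij}(\hat D_{ij}-D_{ij})\quad(i\ne j),\qquad L\one=0 .
\]
Then $\frac12(\hat D-D)=K\odot L$, and~\eqref{eq:bhat} gives
\begin{equation}\label{eq:gram}
v^TBv=Q(X^Tv)+v^T(K\odot L)v\qquad\text{for all }v\perp\one .
\end{equation}

Two observations are used repeatedly. First, if $a\mapsto v(a)$ is linear and $v(a)^TBv(a)$ is positive definite on a space of dimension $d$, then $n_+(B)\ge d$. Second, \emph{sign reversal}, $(D,J)\mapsto(-D,-J)$, preserves the objective, exchanges $p$ and $q$, and negates $B$, $\hat B$ and $L$. It therefore suffices to prove statements about $n_+$.

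\begin{lemma}\label{lem:deriv}
A configuration is critical if and only if $LX=0$. It is second-order critical if and only if, in addition, for all $h_1,\dots,h_n\in\R^{p,q}$,
\begin{equation}\label{eq:hess}
\cH(h):=\sum_{i<j}w_{ij}\ip{x_{ij}}{h_{ij}}^2-\sum_{i,j}L_{ij}\ip{h_i}{h_j}\ \ge0 .
\end{equation}
If $q=0$, $LX=0$ and $L\preceq0$, then $\hat D$ is the unique nearest EDM to $D$.
\end{lemma}

\begin{proof}
Replacing $x_i$ by $x_i+th_i$ adds $t\ip{x_{ij}}{h_{ij}}+\frac{t^2}2Q(h_{ij})$ to $\frac12\hat D_{ij}$. Since $L\one=0$, any two lists of vectors satisfy $\sum_{i<j}L_{ij}\ip{x_{ij}}{h_{ij}}=-\sum_{i,j}L_{ij}\ip{x_i}{h_j}$. So $\frac18\|\hat D-D\|_w^2$ changes by
\[
-2t\sum_{i,j}L_{ij}\ip{x_i}{h_j}+t^2\cH(h)+O(t^3).
\]
This gives the first two claims. For the last, let $D'$ be the EDM of any Euclidean configuration $X'$. Then $(\hat D-D,D')_w=-4\tr(X'^TLX')\ge0$, with equality for $X'=X$. Hence $\|D'-D\|_w^2\ge\|\hat D-D\|_w^2+\|D'-\hat D\|_w^2$.
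\end{proof}

For a vector $m$ of positive masses put $M=\Diag(m)$. Call $m$ \emph{admissible} if
\[
\Omega:=\one\one^T-MKM\succeq0 .
\]
We have $\Omega_{ii}=1$ and $\Omega_{ij}<1$ for $i\ne j$. So for admissible $m$ there are distinct Euclidean unit vectors $\omega_i$ with $\Omega_{ij}=\omega_i^T\omega_j$, and
\begin{equation}\label{eq:cancel}
w_{ij}\|\omega_i-\omega_j\|^2=2m_im_j\qquad(i\ne j).
\end{equation}
Let $\omega^r\in\R^n$ list the $r$-th coordinates of the $\omega_i$, so that $\Omega=\sum_r\omega^r(\omega^r)^T$. For product weights $w_{ij}=m_im_j$, the vector $m$ is admissible and $\Omega=I$.

\begin{lemma}\label{lem:mass}
The weights are inverse-square if and only if $n_+(K)=1$. In that case, for every $\zeta\in\R^n$ with positive entries, the masses $m_i=\sqrt{\zeta^TK\zeta}\,/(K\zeta)_i$ are admissible.
\end{lemma}

\begin{proof}
For inverse-square weights, $K$ is congruent to the EDM of the points $z_i$, which is negative semidefinite on $\one^\perp$. So $n_+(K)\le1$, and $\one^TK\one>0$ gives equality.

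Conversely, let $n_+(K)=1$. Write any vector as $v=c\zeta+v'$ with $\zeta^TKv'=0$. Since $\zeta^TK\zeta>0$, we must have $v'^TKv'\le0$. Thus
\[
v^TKv\le c^2\,\zeta^TK\zeta=\frac{(v^TK\zeta)^2}{\zeta^TK\zeta}=(\one^TM^{-1}v)^2 .
\]
This says that $m$ is admissible, and~\eqref{eq:cancel} shows that the weights are inverse-square.
\end{proof}

Substituting $v=Mu$ in~\eqref{eq:gram} gives our basic identity:
\begin{equation}\label{eq:key}
(Mu)^TB(Mu)=Q(X^TMu)+u^TLu-u^T(\Omega\odot L)u\qquad\text{whenever }m^Tu=0 .
\end{equation}
We will apply it to coordinate functions along principal axes. Given masses and a choice of origin, define for $a\in\R^{p,q}$
\[
\phi^a=XJa=\bigl(\ip a{x_j}\bigr)_{j=1}^n,\qquad Ta=X^TM\phi^a=\sum_jm_j\ip a{x_j}x_j .
\]
Note that $\ip{Ta}b=\sum_jm_j\phi^a_j\phi^b_j$, and that $L\phi^a=0$ at a critical configuration.

\begin{lemma}\label{lem:axes}
Suppose the origin lies in the affine hull of the points. Then there is a subspace $P\subseteq\R^{p,q}$ of dimension $n_+(\hat B)$ on which $Q$ is positive definite, and which has an orthonormal basis of eigenvectors of $T$ with positive eigenvalues.
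\end{lemma}

\begin{proof}
By the assumption on the origin, the points $x_i$ and the differences $x_{ij}$ span the same space $V$. Let $G=M^{1/2}XJX^TM^{1/2}$. Both $n_+(G)$ and $n_+(\hat B)$ equal the positive index of $Q$ on $V$. Let $u_s$ be orthonormal eigenvectors of $G$ for its positive eigenvalues $\mu_s$. The vectors $a_s=\mu_s^{-1/2}X^TM^{1/2}u_s$ satisfy $\ip{a_s}{a_t}=\delta_{st}$ and $Ta_s=\mu_sa_s$. Take $P$ to be their span.
\end{proof}

If $X$ is critical and the origin is the center of mass, then $m^T\phi^a=0$, and~\eqref{eq:key} becomes
\begin{equation}\label{eq:psi}
\Psi(a):=(M\phi^a)^TB(M\phi^a)=Q(Ta)-(\phi^a)^T(\Omega\odot L)\phi^a .
\end{equation}

\begin{lemma}\label{lem:spare}
\begin{enumerate}
\item If $X$ is second-order critical in $\R^{p,q}$ and $n_+(\hat B)<p$, then $L\preceq0$.
\item If the weights are inverse-square, $X$ is critical and $L\preceq0$, then $n_+(\hat B)\le n_+(B)$.
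\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $V$ be the span of the differences $x_{ij}$, and let $V^\perp$ be its orthogonal space for $\ip\cdot\cdot$. If $Q$ were negative definite on $V^\perp$, then $\R^{p,q}=V\oplus V^\perp$, and $Q$ would have positive index $p$ on $V$. So there is a nonzero $a\in V^\perp$ with $Q(a)\ge0$. Choose $b$ with $\ip ab=1$. For $u\in\R^n$ and $h_i=u_i(a+\varepsilon b)$, condition~\eqref{eq:hess} reads
\[
0\le-(Q(a)+2\varepsilon)\,u^TLu+O(\varepsilon^2).
\]
Taking $\varepsilon>0$ small gives $u^TLu\le0$.

(2) Choose admissible masses and put the origin at the center of mass. By the Schur product theorem, $\Omega\odot L\preceq0$. By~\eqref{eq:psi}, $\Psi(a)\ge Q(Ta)>0$ for all nonzero $a\in P$.
\end{proof}

\section{Proofs for Global Minimizers}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Lemma~\ref{lem:mass} gives (a)$\Leftrightarrow$(b).

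\emph{(b)$\Rightarrow$(c).} We may assume $p>n_+(B)$. A nearest point of $\cD_{\infty,q}$ comes from a global minimizer in $\R^{n,q}$, and its Gram matrix has at most $n-1$ positive eigenvalues. By the two parts of Lemma~\ref{lem:spare}, it has at most $n_+(B)$. So every nearest point of $\cD_{\infty,q}$ lies in $\cD_{p,q}$, and the two sets have the same nearest points. This proves the first inequality in~\eqref{eq:law}. Sign reversal gives the second.

\emph{(c)$\Rightarrow$(d).} Let $D_1$ be a nearest point to $D$ in $\cD_{k,\infty}$. Let $D_0$ and $D_2$ be the nearest EDMs to $D$ and $D_1$, respectively. Applying (c) to the input $D_1$ shows that $D_2\in\cD_{k,0}$. Put $N=D_1-D_2$. Since the EDMs form a convex set, $(D_0-D_2,N)_w\le0$. Therefore
\begin{align*}
\|D-D_2\|_w^2-\|D-D_1\|_w^2&=2(D-D_2,N)_w-\|N\|_w^2\\
&\le2(D-D_0,N)_w-\|N\|_w^2\ \le\ \|D-D_0\|_w^2 ,
\end{align*}
which gives~\eqref{eq:pyth}.

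\emph{(d)$\Rightarrow$(b).} Suppose $n_+(K)\ge2$. Then $n\ge4$, because $K$ has trace zero and, for $n=3$, positive determinant. Let $f$ be the Perron eigenvector of $K$, which has positive entries. Choose $g$ so that $K$ is positive definite on the plane $W$ spanned by $f$ and $g$. After a small perturbation of $g$ and a relabeling, the ratios $g_i/f_i$ are strictly increasing.

We first find $\xi\perp W$ with no zero entry and with $\sum_i1/\xi_i=0$. Any two of the vectors $(f_i,g_i)\in\R^2$ are independent. Any three, taken in order, have a linear dependence with alternating signs. Start from such a dependence on the indices $\{2,3,4\}$ or $\{1,2,3\}$, give each index $i\ge5$ a small positive coefficient, and correct two of the three original coefficients. This yields $\xi^0,\xi^1\perp W$ with sign patterns
\[
\xi^0:\ (0,-,+,-,+,\dots,+),\qquad \xi^1:\ (+,-,+,0,+,\dots,+).
\]
No entry vanishes on the open segment between them. Along it, $\sum_i1/\xi_i$ tends to $+\infty$ at $\xi^0$ and to $-\infty$ at $\xi^1$. So the sum vanishes at some $\xi$.

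Put $s_i=1/\xi_i$, so that $s\perp\one$. Let $X$ be a Euclidean configuration whose columns form a basis of $\{\one,s\}^\perp$. Its Gram matrix $\hat B$ has rank $n-2$. For $t>0$ take the input
\[
D=\hat D+2t\,K\odot ss^T .
\]
The stress matrix of $X$ is $L=-t\,ss^T$. By Lemma~\ref{lem:deriv}, $\hat D$ is the unique nearest EDM to $D$. Hence $\OPT_{n-3,0}>\OPT_{\infty,0}$.

For $u\in W$, the vector $v=\xi\odot u$ is orthogonal to $\one$, and~\eqref{eq:gram} gives $v^TBv=v^T\hat Bv-t\,u^TKu$. For large $t$ this is negative definite on $W$. Then $n_-(B)\ge2$, and $B\one=0$ gives $n_+(B)\le n-3$. So $\OPT_{n-3,\infty}=0$, and~\eqref{eq:pyth} fails for $k=n-3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:save}]
Uniform weights are inverse-square, so Theorem~\ref{thm:char} gives~\eqref{eq:pyth}. The bounds on $\OPT_{k,0}-\OPT_k$ follow from $\OPT_{k,\infty}\le\OPT_k\le\OPT_{k,0}$. At $k=n-1$ we have $\OPT_k=0$ and $\OPT_{k,0}=\OPT_{\infty,0}$. Finally, a non-Euclidean embedding of dimension $k$ has STRESS at least $\OPT_{k-1,\infty}\ge\OPT_{k-1,0}-\OPT_{\infty,0}$. Under the last hypothesis this exceeds $\OPT_{k,0}$.
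\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
In $\R^{1,1}$ take the points
\begin{gather*}
a_0=(0,0),\quad a_1=(0,1),\quad a_2=(0,-1),\quad a_3=(1,0),\\
b_0=(R,0),\quad b_1=(R+1,0),\quad b_2=(R,1).
\end{gather*}
Set $D(a_i,b_j)=Q(a_i-b_j)$ on the cross pairs, and $D=R^2$ on all other pairs of distinct points. As $R\to\infty$, $B/R^2$ tends to $C/2$, which is positive definite on $\one^\perp$. Fix $R$ so large that $D$ is an EDM. Give the cross pairs weight $1$ and the other pairs weight $\varepsilon$. Then $\OPT_{1,1}=O(\varepsilon)$.

It remains to bound the error on the cross pairs away from zero over configurations in the Euclidean plane. The cross pairs form a connected graph, so the infimum is attained. Suppose that points $a_i',b_j'$ have error zero. Polarization gives
\[
(a_i'-a_0')^T(b_j'-b_0')=\ip{a_i-a_0}{b_j-b_0}.
\]
The matrix on the right has rank two, so the vectors $b_j'-b_0'$ span the plane. The relation $a_1+a_2=2a_0$ then forces $a_1'+a_2'=2a_0'$. By the parallelogram law,
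\[
D(a_1,b_0)+D(a_2,b_0)-2D(a_0,b_0)=2\|a_1'-a_0'\|^2\ge0 .
\]
The left side equals $-2$, a contradiction.
\end{proof}

\section{Proofs for Critical Configurations}\label{app:local}

\subsection{Euclidean Inputs}

\begin{lemma}\label{lem:euclid}
If the weights are inverse-square, $D$ is an EDM and $X$ is critical in $\R^{p,q}$, then $L\succeq0$.
\end{lemma}

\begin{proof}
Choose admissible masses. If the claim fails, there is $\sigma>0$ such that $S=L+\sigma M$ is positive semidefinite with a nonzero kernel $U$. For $u\in U$ we have $Mu=-Lu/\sigma$, so $m^Tu=0$ and $X^TMu=0$. Since $\Omega\odot M=M$, identity~\eqref{eq:key} gives
\[
0\le(Mu)^TB(Mu)=u^TSu-u^T(\Omega\odot S)u=-\sum_r(\omega^r\odot u)^TS(\omega^r\odot u).
\]
Hence $\omega^r\odot u\in U$ for every $r$ and every $u\in U$. So $U$ is invariant under entrywise multiplication by every polynomial in the $\omega^r$. The points $\omega_i$ are distinct, so by interpolation $U$ is invariant under all diagonal matrices. It then contains some $e_i$, which contradicts $m^Tu=0$.
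\end{proof}

\subsection{Product Weights}

\begin{lemma}\label{lem:product}
If $w_{ij}=m_im_j$ and $X$ is second-order critical, then $n_+(\hat B)\le n_+(B)$.
\end{lemma}

\begin{proof}
Suppose that $n_+(\hat B)>n_+(B)$. Put $y_j=L_{jj}/m_j$, $\tau=\max_jy_j$ and $\mathcal I=\{j:y_j=\tau\}$. We claim that for each $i\in\mathcal I$ there is $a_i$ with $Q(a_i)=1$ such that
\begin{gather}
\ip{a_i}{x_{ij}}\ne0\quad\text{for some }j\in\mathcal I,\label{eq:c1}\\
w_{ij}\ip{a_i}{x_{ij}}\,x_{ij}+L_{ij}\,a_i=0\quad\text{for all }j\ne i.\label{eq:c2}
\end{gather}

Fix $i\in\mathcal I$, put the origin at $x_i$, and take $T$ and $P$ for this origin. For $a\in P$ let $u=\phi^a+te_i$, where $t=-m^T\phi^a/m_i$. Then $u$ is linear in $a$, $m^Tu=0$ and $X^TMu=Ta$. Since $L\phi^a=0$, $\phi^a_i=0$ and $\Omega=I$,
\[
u^TLu=t^2L_{ii},\qquad u^T(\Omega\odot L)u=t^2L_{ii}+\sum_jm_jy_j(\phi^a_j)^2 .
\]
Identity~\eqref{eq:key} therefore gives
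\begin{equation}\label{eq:base}
(Mu)^TB(Mu)=\ip{Ta}{Ta-\tau a}+\sum_jm_j(\tau-y_j)(\phi^a_j)^2 .
\end{equation}
Let $h$ move the point $x_i$ in direction $a$ and fix all other points. Then~\eqref{eq:hess} reads
\begin{equation}\label{eq:single}
\cH(h)=m_i\ip a{Ta-\tau a}\ge0 .
\end{equation}
So the eigenvalues of $T$ on $P$, which are positive, are also at least $\tau$. Both terms on the right of~\eqref{eq:base} are thus nonnegative.

As $\dim P>n_+(B)$, the form~\eqref{eq:base} is not positive definite on $P$. Both terms therefore vanish at some $a=a_i\in P$ with $Q(a)=1$. This means that $Ta=\tau a$ and that $\phi^a$ is supported on $\mathcal I$. Since $T$ is injective on $P$, we have $\phi^a\ne0$, which gives~\eqref{eq:c1}. By~\eqref{eq:single} we have $\cH(h)=0$, so $h$ lies in the kernel of the positive semidefinite form $\cH$. Pair it with the displacement that moves only $x_j$, in direction $b$. We get
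\[
-w_{ij}\ip{x_{ij}}a\ip{x_{ij}}b-L_{ij}\ip ab=0\qquad\text{for all }b,
\]
which is~\eqref{eq:c2}. This proves the claim.

Now fix $i\in\mathcal I$, write $a=a_i$, and take $j$ from~\eqref{eq:c1}. By~\eqref{eq:c2}, $L_{ij}\ne0$ and $x_{ij}$ is a nonzero multiple of $a$. Applying~\eqref{eq:c2} at $j$ to the same pair shows that $a_j=\pm a$. For any other index $l$, the numbers $\ip a{x_{il}}$ and $\ip a{x_{jl}}$ differ, so one of them is nonzero. By~\eqref{eq:c2} at $i$ or at $j$, the point $x_l$ lies on the line $x_i+\R a$.

All points thus lie on this line. So $n_+(\hat B)=1$, and $\hat D$ is nonzero with nonnegative entries. By assumption $n_+(B)=0$, so $D_{ll'}=(e_l-e_{l'})^TB(e_l-e_{l'})\le0$ for all $l,l'$. Then $(\hat D-D,\hat D)_w>0$, and shrinking $X$ lowers the objective to first order. This contradicts criticality.
\end{proof}

\subsection{General Inverse-Square Weights}

We first use the freedom in Lemma~\ref{lem:mass} to separate the principal axes. This will exclude the equality case in Lemma~\ref{lem:rotate}.

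\begin{lemma}\label{lem:simple}
Let the weights be inverse-square and let $X$ be any configuration. There are admissible masses such that, with the origin at the center of mass, $T$ has no repeated eigenvalue on $P$.
\end{lemma}

\begin{proof}
The linear functionals $\rho\mapsto(K\rho)_j/(K\one)_j$ are pairwise distinct, since only the $j$-th vanishes at $e_j$. Choose $\rho$ with positive entries at which they take distinct values. Put $G_0=\Diag(K\one)$ and $G_1=\Diag(K\rho)$. In this proof we regard $G_0$, $G_1$ and $\hat B$ as bilinear forms on $\one^\perp$. The form $G_0$ is positive definite.

The eigenvalues of $G_1$ relative to $G_0$ are simple. Indeed, $v\perp\one$ is in the kernel of the form $G_1-\sigma G_0$ exactly when $(G_1-\sigma G_0)v$ is a multiple of $\one$. A kernel of dimension at least two would contain a nonzero $v$ with $(G_1-\sigma G_0)v=0$. Such a vector has only one nonzero entry, so it is not orthogonal to $\one$.

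By continuity, the eigenvalues of $\hat B-\theta G_1$ relative to $G_0$ are simple for large $\theta$. Their discriminant is a polynomial in $\theta$, so they are simple for all but finitely many $\theta$. Hence the set
\[
Z=\{(\sigma,\theta)\in\R^2:\ \dim\ker(\hat B-\sigma G_0-\theta G_1)\ge2\}
\]
is finite. Choose $t>0$ so that the ray $\{(\sigma,t\sigma):\sigma>0\}$ misses $Z$. Take the masses of Lemma~\ref{lem:mass} for $\zeta=\one+t\rho$. Then $M^{-1}$ is a positive multiple of $G_0+tG_1$. So for every $\mu>0$, the form $\hat B-\mu M^{-1}$ has a kernel of dimension at most one.

Suppose that $Ta=\mu a$ with $\mu>0$, and put $v=M\phi^a\in\one^\perp$. Then $X^Tv=\mu a$, so $v$ determines $a$. For every $v'\perp\one$,
\[
v'^T\hat Bv=v'^TXJX^Tv=\mu\,v'^T\phi^a=\mu\,v'^TM^{-1}v .
\]
Thus the $\mu$-eigenspace of $T$ embeds in the kernel of $\hat B-\mu M^{-1}$.
\end{proof}

\begin{lemma}\label{lem:rotate}
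If the weights are inverse-square and $X$ is second-order critical, then $n_+(\hat B)\le n_+(B)+1$.
\end{lemma}

\begin{proof}
Take the masses and the origin of Lemma~\ref{lem:simple}. We may assume $\dim P\ge2$. Let $a,b\in P$ be orthonormal. Write $\alpha=\phi^a$, $\beta=\phi^b$ and $T_{ab}=\ip{Ta}b$, and define $T_{aa}$ and $T_{bb}$ likewise. The infinitesimal rotation of the plane of $a$ and $b$ moves $x_i$ with velocity $\psi_i=\alpha_ib-\beta_ia$. Directly from the definitions,
\[
\ip{\psi_i}{\psi_j}=\alpha_i\alpha_j+\beta_i\beta_j,\qquad
\ip{x_{ij}}{\psi_i}=\ip{x_{ij}}{\psi_j}=\beta_i\alpha_j-\alpha_i\beta_j .
\]
For each $r$ define the displacement $h^r_i=\omega^r_i\psi_i$. Summing~\eqref{eq:hess} over $r$ gives
\[
\sum_r\cH(h^r)=\sum_{i<j}w_{ij}\|\omega_i-\omega_j\|^2(\alpha_i\beta_j-\beta_i\alpha_j)^2-\alpha^T(\Omega\odot L)\alpha-\beta^T(\Omega\odot L)\beta .
\]
By~\eqref{eq:cancel} and Lagrange's identity, the first sum on the right equals
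\[
2\sum_{i<j}m_im_j(\alpha_i\beta_j-\beta_i\alpha_j)^2=2(T_{aa}T_{bb}-T_{ab}^2).
\]
Each $\cH(h^r)$ is nonnegative, so~\eqref{eq:psi} yields
\[
\Psi(a)+\Psi(b)\ \ge\ Q(Ta)+Q(Tb)-2(T_{aa}T_{bb}-T_{ab}^2)\ \ge\ (T_{aa}-T_{bb})^2+4T_{ab}^2\ \ge\ 0 .
\]
The middle step is Bessel's inequality for $Ta$ and $Tb$ in the Euclidean space $P$. It is an equality only if the plane of $a$ and $b$ is invariant under $T$. If the last step is an equality as well, then $T$ is a scalar on that plane, which Lemma~\ref{lem:simple} excludes.

So $\Psi(a)+\Psi(b)>0$ for every orthonormal pair in $P$. Diagonalizing $\Psi$ in an orthonormal basis of $P$, we see that it has at most one nonpositive eigenvalue. Hence $n_+(B)\ge\dim P-1$.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorems~\ref{thm:law}, \ref{thm:landscape} and~\ref{thm:wlocal}]
Let the weights be inverse-square. If $D$ is an EDM and $X$ is critical, Lemma~\ref{lem:euclid} gives $L\succeq0$. After sign reversal, Lemma~\ref{lem:spare}(2) gives $n_-(\hat B)\le n_-(B)=0$. So $\hat D$ is an EDM.

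Now let $X$ be second-order critical. For product weights, Lemma~\ref{lem:product} and sign reversal give~\eqref{eq:law}. For general inverse-square weights, the bound $n_+(\hat B)\le n_+(B)$ is trivial when $p\le n_+(B)$. When $p\ge n_+(B)+2$, Lemma~\ref{lem:rotate} gives $n_+(\hat B)<p$, and the two parts of Lemma~\ref{lem:spare} give the bound. Sign reversal handles $n_-$.

Finally, let $c=1$ for product weights and $c=2$ otherwise, and suppose $p\ge n_+(B)+c$. We have just shown that $n_+(\hat B)<p$, so $L\preceq0$ by Lemma~\ref{lem:spare}(1). If $q=0$, Lemma~\ref{lem:deriv} shows that $\hat D$ is the unique nearest EDM. If $q\ge n_-(B)+c$, sign reversal gives $L\succeq0$. If $D$ is an EDM, Lemma~\ref{lem:euclid} gives the same. In these last two cases $L=0$, that is, $\hat D=D$.
\end{proof}

\end{document}
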